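# Worst-Case and Average Accuracy of Orthonormal Approximations with Signs and Householder Reflectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real orthonormal transformation of size $n$ can be approximated by a diagonal matrix of signs times $h<n$ Householder reflectors, a structure that is applied to a vector in $O(nh)$ operations. Rusu bounded the average error of such approximations for random matrices. In this paper we optimize the signs and the reflectors jointly. We prove that every orthonormal matrix can be approximated with 2-norm error at most $2\cos\frac{\pi(h+1)}{2n}$, and that this is best possible for all $n$ and $h$. The signs come from a Gaussian elimination with a complex shift. In the squared Frobenius norm we determine the worst-case error within a factor of three, and show that it is $2n-4h+O(h^3/n^2)$ for $h\le n/2$. For Haar distributed matrices, when $h/n$ converges, we find the expected optimal squared Frobenius error up to $o(\sqrt n)$. Its second term is the ground state energy of a spin glass.

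## I. Introduction

Multiplying a vector by a dense orthonormal matrix costs about $2n^2$ operations. The Fourier and wavelet transforms avoid this cost through their algebraic structure. When no such structure is present, we can approximate the matrix by a short product of simple factors, and we then need to know how much accuracy a given number of factors buys.

Products of Householder reflectors were used in this way to learn sparsifying transforms [1]. Rusu [2] proposed to approximate a given orthonormal $\mathbf U$ by a product $\bar{\mathbf U}$ of $h$ reflectors and a diagonal sign matrix $\mathbf D$. With the signs fixed, he obtained the reflectors from an eigenvalue decomposition. For random $\mathbf U$, a partial QR factorization gave him the guarantee [2, Result 3]

$$
\mathbb E\,\|\mathbf U-\bar{\mathbf U}\|_F^2\le 2(n-h)-\frac{2\sqrt2}{\sqrt\pi}\sqrt{n-h}. \tag{1}
$$

Dash and Siripuram [3] later analyzed a greedy choice of reflectors without the factor $\mathbf D$. Their error bound depends on the spectrum of $\mathbf U+\mathbf U^T$. Neither work solves the joint problem, in which each of the $2^n$ choices of signs leads to its own spectrum.

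The effect of signs on the spectrum has been studied for the Cayley transform. There, $\mathbf D$ is chosen so that $\mathbf{DU}$ avoids the eigenvalue $-1$ and has a bounded transform [4]–[6]. Our problem requires a prescribed number of eigenvalues in a prescribed arc of the unit circle.

In this paper, we improve (1) in two directions. First, we remove the randomness. Result 1 gives the exact worst-case error in the 2-norm. Result 2 gives Frobenius bounds that hold for every $\mathbf U$ and lie below (1) whenever $\min\{h,n-h\}\ge1.6\sqrt n+4$. Second, we find the sharp form of (1). For Haar distributed $\mathbf U$ and $h/n\to\alpha$, Result 3 shows that the expected optimal error is

$$
2(n-h)-\frac{2n}{\pi}\sin\frac{\pi h}{n}-2\mathcal E_\alpha\sqrt n+o(\sqrt n),
$$

where $\mathcal E_\alpha$ is the ground state energy of an explicit mixed $p$-spin model. Result 4 shows that the first two terms also give the worst case, up to $o(n)$, if $\mathbf D$ may be a signed permutation.

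Section II treats arbitrary orthonormal matrices. Section III treats random matrices and signed permutations, and Section IV compares the bounds.

## II. Approximations of arbitrary orthonormal matrices

In this section, we reduce the approximation problem to the location of the eigenvalues of $\mathbf{DU}$, and then show how the signs can place these eigenvalues.

### A. The factorization

Throughout, $n\ge2$, $0\le h\le n-1$ and $k=n-h$. Given an orthonormal $\mathbf U\in\mathbb R^{n\times n}$, we consider

$$
\bar{\mathbf U}=\mathbf D\mathbf Q,\qquad \mathbf D=\operatorname{diag}(\mathbf d),\quad \mathbf d\in\{\pm1\}^n, \tag{2}
$$

where $\mathbf Q$ is a product of at most $h$ reflectors $\mathbf I-2\mathbf u\mathbf u^T$, $\|\mathbf u\|_2=1$. Placing $\mathbf D$ on the right gives the same class, because conjugation by $\mathbf D$ maps reflectors to reflectors. The optimal errors are

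$$
E_2(\mathbf U,h)=\min_{\bar{\mathbf U}}\|\mathbf U-\bar{\mathbf U}\|_2,\qquad
E_F(\mathbf U,h)=\min_{\bar{\mathbf U}}\|\mathbf U-\bar{\mathbf U}\|_F^2 .
$$

In both norms, $\|\mathbf U-\mathbf{DQ}\|=\|\mathbf W-\mathbf Q\|$ with $\mathbf W=\mathbf{DU}$.

The *angles* $0\le\theta_1\le\dots\le\theta_n\le\pi$ of an orthonormal $\mathbf W$ are the absolute values of the arguments of its $n$ eigenvalues. The numbers $x_j=\cos\theta_j$ are the eigenvalues of $\frac12(\mathbf W+\mathbf W^T)$. We write

$$
\mathbf x(\mathbf W)=(x_1,\dots,x_n),\qquad T_k(\mathbf W)=x_1+\dots+x_k .
$$

### B. The reflectors for fixed signs

The first lemma is a preliminary. It combines the spectral construction of [2], [3] with the Courant–Fischer theorem.

**Lemma 1.** Let $\mathbf W$ be orthonormal. Every product $\mathbf Q$ of at most $h$ reflectors satisfies

$$
\|\mathbf W-\mathbf Q\|_2\ge2\sin\frac{\theta_k}2,\qquad
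\|\mathbf W-\mathbf Q\|_F^2\ge\sum_{j=1}^k4\sin^2\frac{\theta_j}{2}=2k-2T_k(\mathbf W).
$$

If $\det\mathbf W=(-1)^h$, a single $\mathbf Q$ attains both bounds.

*Proof.* There is a $k$-dimensional subspace orthogonal to all the reflector vectors. On it, $\mathbf W-\mathbf Q$ agrees with $\mathbf W-\mathbf I$, whose singular values are $2\sin(\theta_j/2)$. The bounds follow from the Courant–Fischer theorem and its trace version.

In a suitable orthonormal basis, $\mathbf W$ consists of blocks $-1$, plane rotations with angles in $(0,\pi)$, and blocks $+1$. If $\det\mathbf W=(-1)^h$, the number of blocks $-1$ has the parity of $h$. The $h$ largest angles can therefore be taken from whole blocks. Let $\mathbf Q$ equal $\mathbf W$ on these blocks and the identity on the others. A block $-1$ costs one reflector and a rotation costs two, so at most $h$ are used. Both bounds are attained. ∎

If the determinant has the other sign, we use $h-1$ reflectors, which adds one term of size at most four. For $h=0$ we take $\mathbf Q=\mathbf I$. Consequently,

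$$
0\le E_F(\mathbf U,h)-\Big(2k-2\max_{\mathbf D}T_k(\mathbf{DU})\Big)\le4. \tag{3}
$$

### C. The choice of the signs

The next lemma is the main tool of this section. We allow some signs to be fixed in advance, which will let us control the trace as well.

**Lemma 2.** Let $\mathbf U$ be orthonormal, let $1\le l\le r\le n$, and let the signs $d_1,\dots,d_{n-r}$ be given. The last $r$ signs can be chosen so that

$$
\det(\mathbf{DU})=(-1)^{n-l},\qquad \theta_l(\mathbf{DU})\le\frac{(l-1)\pi}{r}.
$$

*Proof.* Let $\mathbf W_j$ be the leading $j\times j$ block of $\mathbf{DU}$. It is a real contraction that depends only on $d_1,\dots,d_j$. Fix $\theta$ with $(l-1)\pi/r<\theta<\pi$ such that $e^{i\theta}$ is not an eigenvalue of any $\mathbf W_j$ for any choice of signs. This excludes finitely many values of $\theta$. For $z=\rho e^{i\theta}$ with $0\le\rho\le1$, put

$$
p_j(z)=\det(\mathbf I-z\mathbf W_j),\qquad L_j(z)=\sum_\lambda\operatorname{Arg}(1-z\lambda),
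$$

where $\lambda$ runs over the eigenvalues of $\mathbf W_j$ with multiplicity. Set $p_0=1$ and $L_0=0$. Every factor $1-z\lambda$ has positive real part. Hence $L_j$ is an argument of $p_j$ that is continuous in $\rho$ and vanishes at $\rho=0$.

*The effect of one sign.* The determinant $p_j$ is affine in $d_j$ and equals $p_{j-1}$ at $d_j=0$. Thus

$$
p_j(z)=p_{j-1}(z)\,\big(1-d_jg_j(z)\big),
$$

where $g_j$ depends only on the earlier signs. For $\rho<1$, the determinant is nonzero even when $d_j$ is any complex number with $|d_j|\le1$, because $\mathbf W_j$ remains a contraction. This forces $|g_j(z)|<1$. At $\rho=1$ we have $|g_j(z)|\le1$ by continuity, and $1-d_jg_j(z)\neq0$ by the choice of $\theta$. So $1-d_jg_j(z)$ has positive real part for all $\rho\in[0,1]$, and continuity in $\rho$ gives

$$
L_j-L_{j-1}=\operatorname{Arg}(1-d_jg_j)\in\Big(-\frac\pi2,\frac\pi2\Big). \tag{4}
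$$

From now on $z=e^{i\theta}$. The increment (4) is nonpositive whenever $d_j\operatorname{Im}g_j\ge0$.

*Counting the angles.* On the closed unit disc with $z$ and $\bar z$ removed, define

$$
\psi(\lambda)=\operatorname{Arg}(1-z\lambda)+\operatorname{Arg}(1-z\bar\lambda)-\theta .
$$

This is a continuous argument of the number

$$
e^{-i\theta}(1-z\lambda)(1-z\bar\lambda)=e^{-i\theta}-2\operatorname{Re}\lambda+|\lambda|^2e^{i\theta},
$$

whose imaginary part is negative for $|\lambda|<1$. Since $\psi(0)=-\theta$, it follows that $-\pi\le\psi\le0$. For $\lambda=e^{i\omega}$ with $|\omega|\le\pi$, the number equals $2\cos\theta-2\cos\omega$. So $\psi(\lambda)=-\pi$ if $|\omega|<\theta$, and $\psi(\lambda)=0$ if $|\omega|>\theta$.

The spectrum of $\mathbf W_j$ is closed under conjugation, which gives $\sum_\lambda\psi(\lambda)=2L_j-j\theta$. Therefore

$$
2L_j\le j\theta,\qquad \pi N=n\theta-2L_n, \tag{5}
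$$

where $N$ is the number of angles of $\mathbf{DU}$ below $\theta$.

*The selection.* For $j=n-r+1,\dots,n-1$ in turn, choose $d_j$ with $d_j\operatorname{Im}g_j\ge0$. Then choose $d_n$ so that $\det(\mathbf{DU})=(-1)^{n-l}$. By (4) and (5), $2L_n<(n-r)\theta+\pi$, and hence

$$
N>\frac{r\theta}{\pi}-1>l-2 .
$$

The $n-N$ eigenvalues with angle above $\theta$ consist of conjugate pairs and all the eigenvalues $-1$. Thus $\det(\mathbf{DU})=(-1)^{n-N}$, and $N$ has the parity of $l$. We conclude that $N\ge l$, that is, $\theta_l(\mathbf{DU})<\theta$. There are finitely many sign matrices, so letting $\theta$ decrease to $(l-1)\pi/r$ completes the proof. ∎

The numbers $1-d_jg_j$ are the pivots of Gaussian elimination on $\mathbf I-e^{i\theta}\mathbf{DU}$. Choosing a sign at each pivot, with a real shift, is a known way to keep pivots away from zero [7]. Controlling one root by successive sign choices is the idea behind interlacing families [8], which guided this proof. Here the complex shift makes the arguments of the pivots count eigenvalues.

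Taking $r=n$ and $l=k$ gives the following procedure. In exact arithmetic it needs $O(n^3)$ operations and one real Schur decomposition.

> **Algorithm 1 – Signed Householder approximation**
>
> **Input:** An orthonormal $\mathbf U$, the number $h$, and $\theta\in\big(\frac{(k-1)\pi}{n},\pi\big)$ outside the finite set excluded above.
>
> **Output:** A factorization (2) with $\|\mathbf U-\bar{\mathbf U}\|_2<2\sin(\theta/2)$.
>
> 1. Set $\mathbf G=e^{i\theta}\mathbf U$.
> 2. For $j=1,\dots,n-1$, partition $\mathbf G=\begin{bmatrix}g&\mathbf v^T\\ \mathbf w&\mathbf G'\end{bmatrix}$. Set $d_j=1$ if $\operatorname{Im}g\ge0$, and $d_j=-1$ otherwise. Replace $\mathbf G$ by $\mathbf G'+\frac{d_j}{1-d_jg}\mathbf w\mathbf v^T$.
> 3. Choose $d_n$ so that $\det(\mathbf{DU})=(-1)^h$.
> 4. Build $\mathbf Q$ from the $h$ largest angles of $\mathbf{DU}$, as in Lemma 1.

### D. Bounds on the worst-case approximation accuracy

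Let $\mathbf C$ denote the $n\times n$ cyclic shift matrix.

**Result 1.** For every orthonormal $\mathbf U\in\mathbb R^{n\times n}$ and every $0\le h\le n-1$,

$$
E_2(\mathbf U,h)\le2\cos\frac{\pi(h+1)}{2n}. \tag{6}
$$

Equality holds for $\mathbf U=\mathbf C$.

*Proof.* Lemma 2 with $r=n$ and $l=k$ gives $\det(\mathbf{DU})=(-1)^h$ and $\theta_k\le(k-1)\pi/n$. By Lemma 1 the error is at most $2\sin\frac{(k-1)\pi}{2n}$, which is the right side of (6).

For every $\mathbf D$, the characteristic polynomial of $\mathbf{DC}$ is $z^n-1$ or $z^n+1$. Its angles are, respectively,

$$
0,\tfrac{2\pi}n,\tfrac{2\pi}n,\tfrac{4\pi}n,\dots\qquad\text{or}\qquad\tfrac\pi n,\tfrac\pi n,\tfrac{3\pi}n,\tfrac{3\pi}n,\dots
$$

In both cases $\theta_k\ge(k-1)\pi/n$, so Lemma 1 gives the matching lower bound. ∎

**Remark (the role of the signs).** If $\mathbf D=\mathbf I$ is imposed, the matrix $\mathbf U=-\mathbf I$ has 2-norm error $2$ for every $h<n$. With signs, $\lfloor n/2\rfloor$ reflectors bring the error below $\sqrt2$ for every matrix. ∎

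We now turn to the norm used in (1).

**Result 2.** For every orthonormal $\mathbf U\in\mathbb R^{n\times n}$ and every $0\le h\le n-1$,

$$
E_F(\mathbf U,h)\le2(n-h)-\min\{h,n-h\}+4, \tag{7}
$$

$$
E_F(\mathbf U,h)\le4(n-h)\cos^2\frac{\pi(h+1)}{2n}. \tag{8}
$$

If $h\le n/2$, then also

$$
E_F(\mathbf U,h)\le2n-4h\cos^2\frac{\pi h}{n}. \tag{9}
$$

For the cyclic shift,

$$
E_F(\mathbf C,h)=2(n-h)-2\,\frac{\sin(\pi h/n)}{\sin(\pi/n)}, \tag{10}
$$

and $E_F(\mathbf U,h)\le3E_F(\mathbf C,h)$ for all $\mathbf U$ and $h$. For $h\le n/2$,

$$
2n-4h\le\max_{\mathbf U}E_F(\mathbf U,h)\le2n-4h+\frac{4\pi^2h^3}{n^2}. \tag{11}
$$

*Proof.* We start with (7). The average of $\operatorname{tr}\big((\mathbf{DU})^2\big)$ over all signs is $\sum_jU_{jj}^2\ge0$. So some $\mathbf W=\mathbf{DU}$ has $\operatorname{tr}(\mathbf W^2)\ge0$, which means that $\sum_jx_j^2\ge n/2$. Replacing $\mathbf D$ by $-\mathbf D$ if necessary, we also have $S=\operatorname{tr}\mathbf W\ge0$.

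Write $T=T_k(\mathbf W)$ and $c=x_k$. For $j\le k$ we have $c\le x_j\le1$, so $x_j^2\le(1+c)x_j-c$. For $j>k$ we have $-1\le x_j\le c$, so $x_j^2\le(c-1)x_j+c$. Summing these inequalities gives

$$
\frac n2\le2T-(1-c)S+c(h-k)\le2T+c(h-k).
$$

If $h\ge k$, the inequality $c\le T/k$ yields $T\ge k/2$. If $1\le h<k$, the inequality $ch\ge S-T\ge-T$ yields $T\ge h/2$. If $h=0$, then $T=S\ge0$. Now (7) follows from (3).

For (8), take the signs used in Result 1. Each of the $k$ terms of the sum in Lemma 1 is at most the square of the right side of (6).

For (9), note that a simultaneous permutation of rows and columns does not change $E_F$. We may therefore assume that $|U_{11}|\ge\dots\ge|U_{nn}|$. Let $r=\lfloor n/2\rfloor$, and fix the first $n-r$ signs so that $d_jU_{jj}\ge0$. Every completion then satisfies $\operatorname{tr}(\mathbf{DU})\ge0$, which settles the case $h=0$.

For $h\ge1$, complete the signs by applying Lemma 2 to $-\mathbf U$ with $l=h$. Then $\mathbf W=\mathbf{DU}$ has determinant $(-1)^h$, and its $h$ largest angles are at least

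$$
\pi-\frac{(h-1)\pi}{r}\ge\pi-\frac{2\pi h}{n}.
$$

By Lemma 1,

$$
E_F(\mathbf U,h)\le2n-2\operatorname{tr}\mathbf W-\sum_{j>k}4\sin^2\frac{\theta_j}2\le2n-4h\cos^2\frac{\pi h}{n}.
$$

For (10), first let $\det(\mathbf{DC})=(-1)^h$. The eigenvalues then solve $z^n=(-1)^{k-1}$. The $k$ nearest to $1$ have arguments $\omega_j=(2j-k-1)\pi/n$, $j=1,\dots,k$. Hence

$$
T_k(\mathbf{DC})=\frac{\sin(\pi k/n)}{\sin(\pi/n)}=\frac{\sin(\pi h/n)}{\sin(\pi/n)}\ge0.
$$

For the other determinant the arguments are $\omega_j+\pi/n$, which multiplies $T_k$ by $\cos(\pi/n)$. Lemma 1 now gives $E_F(\mathbf C,h)=\sum_j4\sin^2(\omega_j/2)$, which is (10).

For $k\ge2$, concavity of the sine and the identity $\sum_j(2j-k-1)^2=k(k^2-1)/3$ give

$$
E_F(\mathbf C,h)\ge4\sin^2\frac{(k-1)\pi}{2n}\sum_{j=1}^k\frac{(2j-k-1)^2}{(k-1)^2}\ge\frac{4k}{3}\sin^2\frac{(k-1)\pi}{2n}.
$$

This is one third of the right side of (8). For $k=1$ both quantities vanish. Finally, (11) follows from (9), (10), and the inequalities $\sin(\pi h/n)\le h\sin(\pi/n)\le\pi h/n$. ∎

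## III. Approximations of random orthonormal matrices

In this section, $\mathbf U$ is Haar distributed on the orthogonal group $O(n)$, unless stated otherwise. We show that the optimization over the signs behaves like the maximization of a Gaussian process on $\{\pm1\}^n$.

### A. The limiting constant

For a real sequence $\mathbf b=(b_m)_{m\ge1}\in\ell_2$, define

$$
H^{\mathbf b}_{\mathbf D}=\sum_{m\ge1}\frac{b_m}{\sqrt{m\,n^m}}\sum_{j_1,\dots,j_m}g_{j_1\dots j_m}d_{j_1}\cdots d_{j_m},
$$

with independent standard Gaussian coefficients $g_{j_1\dots j_m}$. This is a mixed $p$-spin Hamiltonian divided by $\sqrt n$. Its covariance is

$$
\mathbb E\,H^{\mathbf b}_{\mathbf D}H^{\mathbf b}_{\mathbf D'}=\xi_{\mathbf b}(q)=\sum_{m\ge1}\frac{b_m^2}{m}q^m,\qquad q=\frac1n\operatorname{tr}(\mathbf{DD}').
$$

Its ground state energy is

$$
\mathcal E(\mathbf b)=\lim_{n\to\infty}n^{-1/2}\,\mathbb E\max_{\mathbf D}H^{\mathbf b}_{\mathbf D}.
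$$

For finitely supported $\mathbf b$, the free energy converges at every temperature to the Parisi formula [9]. Hence this limit exists and is the zero-temperature limit of that formula; see also [10].

The expected maximum of $2^n$ centered Gaussians of variance at most $\sigma^2$ is at most $\sigma\sqrt{2n\log2}$. Since $H^{\mathbf b}$ is linear in $\mathbf b$,

$$
\Big|\mathbb E\max_{\mathbf D}H^{\mathbf b}_{\mathbf D}-\mathbb E\max_{\mathbf D}H^{\mathbf b'}_{\mathbf D}\Big|\le\sqrt{2n\log2}\;\|\mathbf b-\mathbf b'\|_2 .
$$

So $\mathcal E$ is well defined and Lipschitz on all of $\ell_2$. For $\alpha\in[0,1]$ we set

$$
b_m(\alpha)=\frac2\pi\int_0^{\pi(1-\alpha)}\sin\theta\,\sin m\theta\;d\theta,\qquad \mathcal E_\alpha=\mathcal E(\mathbf b(\alpha)). \tag{12}
$$

### B. The expected approximation accuracy

We use three published facts.

- **(F1) Concentration** [11, Section 4.4]. On either connected component of $O(n)$, a function that is $L$-Lipschitz in the Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2/L^2}$. Here $c>0$ is an absolute constant.
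- **(F2) Uniformity of the spectrum** [12, Theorem 11 and Section 5]. On either component, the expected $L_2$-Wasserstein distance between the empirical spectral measure and the uniform measure on the circle is $O(\sqrt{\log n}/n)$.
- **(F3) Asymptotic freeness** [13]. Let $\mathbf W$ be Haar on $O(n)$, and let $\mathbf B$ be a deterministic sign matrix with $\frac1n\operatorname{tr}\mathbf B\to q$. The expected normalized trace of a fixed word in $\mathbf W,\mathbf W^{-1},\mathbf B$ converges to the trace $\tau$ of the same word in $w,w^{-1},b$. Here $w$ is a Haar unitary, free from a symmetry $b$ with $\tau(b)=q$.

**Result 3.** Let $\mathbf U$ be Haar distributed on $O(n)$, and let $0\le h\le n-1$ satisfy $h/n\to\alpha\in[0,1]$ as $n\to\infty$. Then

$$
\mathbb E\,E_F(\mathbf U,h)=2(n-h)-\frac{2n}{\pi}\sin\frac{\pi h}{n}-2\mathcal E_\alpha\sqrt n+o(\sqrt n). \tag{13}
$$

*Proof.* By (3), we need the asymptotics of $\mathbb E\max_{\mathbf D}T_k(\mathbf{DU})$. We replace $T_k$ by a combination of traces of powers, and compare that combination with a Gaussian process. The use of the Laplacian on traces of powers follows [14], [15]. The interpolation is an analogue on $O(n)$ of the comparison argument in [16].

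*Step 1: all signed spectra are close to uniform.* Put $\gamma_j=\cos\frac{(2j-1)\pi}{2n}$ and

$$
R=\max_{\mathbf D}\|\mathbf x(\mathbf{DU})-\boldsymbol\gamma\|_2 .
$$

Taking real parts does not increase the Wasserstein distance. The empirical measure of the $\gamma_j$ is within $\pi/n$ of the law of the cosine of a uniform angle. Since the sorted matching is optimal on the line, (F2) shows that $\|\mathbf x(\mathbf W)-\boldsymbol\gamma\|_2$ has mean at most an absolute constant $K_0$ on each component.

This function of $\mathbf W$ is 1-Lipschitz by the Hoffman–Wielandt inequality, and each $\mathbf{DU}$ is Haar distributed. By (F1) and a union bound,

$$
\mathbb P(R>K_0+t)\le2^{n+1}e^{-cnt^2},\qquad\text{and so}\qquad \mathbb E R^2=O(1). \tag{14}
$$

We also record that

$$
\sum_{j\le k}\gamma_j=\frac{\sin(\pi k/n)}{2\sin(\pi/2n)}=\frac n\pi\sin\frac{\pi h}n+O(1/n). \tag{15}
$$

*Step 2: reduction to traces of powers.* Fix $\delta>0$, and let $\chi$ be the indicator of $[0,\pi(1-\alpha)]$. Choose a polynomial $\varphi$ such that

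$$
\frac1\pi\int_0^\pi\big(\varphi'(\cos\theta)-\chi(\theta)\big)^2d\theta\le\delta^2 .
$$

Adjust its constant term so that $\varphi(\cos\theta)=\sum_{m=1}^Ma_m\cos m\theta$. The numbers $b'_m=ma_m$ are the sine coefficients of $\varphi'(\cos\theta)\sin\theta$. By Parseval's identity,

$$
\|\mathbf b'-\mathbf b(\alpha)\|_2\le\sqrt2\,\delta. \tag{16}
$$

Below, $n>M$, and $K$ denotes constants that depend only on $\varphi$.

For $\mathbf W=\mathbf{DU}$, write $t_m=\operatorname{tr}(\mathbf W^m)$, so that $t_0=n$ and $t_{-m}=t_m$. Define

$$
X_{\mathbf D}=\sum_{m=1}^Ma_mt_m=\sum_{j=1}^n\varphi(x_j).
$$

For $1\le m\le M$ we have $\sum_j\cos\frac{m(2j-1)\pi}{2n}=0$. Hence $\sum_j\varphi(\gamma_j)=0$. Since the $m$th Chebyshev polynomial is $m^2$-Lipschitz on $[-1,1]$, the same identity gives

$$
|t_m|\le m^2\sqrt n\,R\qquad(1\le m\le M). \tag{17}
$$

Expanding $\varphi(x_j)$ around $\gamma_j$ and applying the Cauchy–Schwarz inequality, we obtain for every $\mathbf D$

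$$
\Big|T_k(\mathbf{DU})-\sum_{j\le k}\gamma_j-X_{\mathbf D}\Big|\le R\Big(\sum_{j=1}^n\big(\mathbb 1_{j\le k}-\varphi'(\gamma_j)\big)^2\Big)^{1/2}+KR^2 .
$$

The sum on the right, divided by $n$, is a Riemann sum whose limit is at most $\delta^2$. By (14) and (15), there is an absolute constant $K_1$ such that

$$
\Big|\mathbb E\max_{\mathbf D}T_k(\mathbf{DU})-\frac n\pi\sin\frac{\pi h}n-\mathbb E\max_{\mathbf D}X_{\mathbf D}\Big|\le K_1\delta\sqrt n+o(\sqrt n). \tag{18}
$$

*Step 3: derivatives on the group.* Let $\mathbf A$ run over the matrices $\mathbf e_a\mathbf e_b^T-\mathbf e_b\mathbf e_a^T$ with $a<b$. Define

$$
\partial_{\mathbf A}f(\mathbf U)=\frac d{ds}f(\mathbf Ue^{s\mathbf A})\Big|_{s=0},\qquad\Delta=\sum_{\mathbf A}\partial_{\mathbf A}^2 .
$$

Invariance of the Haar measure gives, for smooth $f$ and $g$,

$$
-\mathbb E[g\,\Delta f]=\sum_{\mathbf A}\mathbb E[\partial_{\mathbf A}f\,\partial_{\mathbf A}g]. \tag{19}
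$$

For all square matrices $\mathbf M$ and $\mathbf N$, an entrywise calculation shows that

$$
\sum_{\mathbf A}\mathbf{AMA}=\mathbf M^T-(\operatorname{tr}\mathbf M)\mathbf I,\qquad
\sum_{\mathbf A}\operatorname{tr}(\mathbf{MA})\operatorname{tr}(\mathbf{NA})=\operatorname{tr}(\mathbf{MN}^T)-\operatorname{tr}(\mathbf{MN}).
$$

We have $\partial_{\mathbf A}t_m=m\operatorname{tr}(\mathbf W^m\mathbf A)$ and $\partial_{\mathbf A}^2t_m=m\sum_{l=1}^m\operatorname{tr}(\mathbf W^l\mathbf A\mathbf W^{m-l}\mathbf A)$. The first matrix identity gives

$$
\Delta t_m=-mn\,t_m+m\Big(\sum_{l=1}^mt_{2l-m}-\sum_{l=1}^{m-1}t_lt_{m-l}\Big).
$$

By (17), the bracket is at most $Kn(1+R^2)$ in absolute value. With $Y_{\mathbf D}=\sum_ma_mt_m/(mn)$, we obtain

$$
X_{\mathbf D}=-\Delta Y_{\mathbf D}+\rho_{\mathbf D},\qquad\mathbb E\max_{\mathbf D}|\rho_{\mathbf D}|\le K. \tag{20}
$$

Next let $\mathbf B=\mathbf D'\mathbf D$, so that $\mathbf D'\mathbf U=\mathbf{BW}$ and $q=\frac1n\operatorname{tr}\mathbf B$. The second matrix identity gives

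$$
\Gamma_{\mathbf{DD}'}:=\sum_{\mathbf A}\partial_{\mathbf A}Y_{\mathbf D}\,\partial_{\mathbf A}X_{\mathbf D'}
=\sum_{m,l=1}^M\frac{l\,a_ma_l}{n}\Big[\operatorname{tr}\big(\mathbf W^m(\mathbf W^{-1}\mathbf B)^l\big)-\operatorname{tr}\big(\mathbf W^m(\mathbf{BW})^l\big)\Big].
$$

We evaluate these traces with (F3). Multiplying $w$ by a complex phase preserves the joint law of $w$ and $b$, so a word of nonzero total degree in $w$ has trace zero. Only the first trace with $m=l$ remains. The elements $w^jbw^{-j}$ are free, and therefore

$$
\tau\big(w^m(w^{-1}b)^m\big)=\tau\big((w^{m-1}bw^{1-m})\cdots(wbw^{-1})\,b\big)=q^m .
$$

Thus $\mathbb E\,\Gamma_{\mathbf{DD}'}-\xi_{\mathbf b'}(q)\to0$. The convergence is uniform in $\mathbf D,\mathbf D'$, since any sequence of pairs has a subsequence along which $q$ converges.

Multiplying $\mathbf W$ by a fixed reflector exchanges the two components of $O(n)$. It changes each word by a matrix of bounded rank and norm. The means of $\Gamma_{\mathbf{DD}'}$ on the two components therefore differ by at most $K/n$. Moreover, $\Gamma_{\mathbf{DD}'}$ is $K/\sqrt n$-Lipschitz. By (F1) and a union bound over the $4^n$ pairs,

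$$
\varepsilon_n:=\mathbb E\max_{\mathbf D,\mathbf D'}\big|\Gamma_{\mathbf{DD}'}-\xi_{\mathbf b'}(q)\big|\longrightarrow0 . \tag{21}
$$

*Step 4: comparison with the Gaussian process.* Fix $\beta>0$ and define the smooth maximum

$$
\Phi(\mathbf y)=\frac1{\beta\sqrt n}\log\sum_{\mathbf D}e^{\beta\sqrt n\,y_{\mathbf D}} .
$$

It differs from $\max_{\mathbf D}y_{\mathbf D}$ by at most $\sqrt n\log2/\beta$. Its first and second partial derivatives satisfy

$$
\sum_{\mathbf D}|\Phi_{\mathbf D}|=1,\qquad\sum_{\mathbf D,\mathbf D'}|\Phi_{\mathbf{DD}'}|\le2\beta\sqrt n .
$$

Take $H^{\mathbf b'}$ independent of $\mathbf U$, and let $f(s)=\mathbb E\,\Phi(\sqrt s\,X+\sqrt{1-s}\,H^{\mathbf b'})$. We differentiate in $s$, applying (19) and (20) to $X$ and Gaussian integration by parts to $H^{\mathbf b'}$. For $0<s<1$ this gives

$$
f'(s)=\frac1{2\sqrt s}\,\mathbb E\sum_{\mathbf D}\rho_{\mathbf D}\Phi_{\mathbf D}+\frac12\,\mathbb E\sum_{\mathbf D,\mathbf D'}\big(\Gamma_{\mathbf{DD}'}-\xi_{\mathbf b'}(q)\big)\Phi_{\mathbf{DD}'} .
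$$

By (20) and (21), $|f(1)-f(0)|\le K+\beta\sqrt n\,\varepsilon_n=o(\sqrt n)$. Letting $n\to\infty$ and then $\beta\to\infty$, we find

$$
n^{-1/2}\,\mathbb E\max_{\mathbf D}X_{\mathbf D}\longrightarrow\mathcal E(\mathbf b').
$$

Insert this in (18) and let $\delta\to0$. By (16) and the continuity of $\mathcal E$,

$$
\mathbb E\max_{\mathbf D}T_k(\mathbf{DU})=\frac n\pi\sin\frac{\pi h}n+\mathcal E_\alpha\sqrt n+o(\sqrt n).
$$

Together with (3), this proves (13). ∎

**Remark (a few reflectors).** For $\alpha=0$ we have $\mathbf b=(1,0,0,\dots)$ and $\mathcal E_0=\sqrt{2/\pi}$. So for $h=o(n)$,

$$
\mathbb E\,E_F(\mathbf U,h)=2n-4h+O(h^3/n^2)-\frac{2\sqrt2}{\sqrt\pi}\sqrt n+o(\sqrt n).
$$

In this range the constant of the square root in (1) is the correct one, but the coefficient of $h$ is four instead of two. For general $\alpha$, the choice $d_j=\operatorname{sign}g_j$ shows that $\mathcal E_\alpha\ge\sqrt{2/\pi}\,b_1(\alpha)$, which is positive for $\alpha<1$. ∎

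### C. Signed permutations

A signed permutation, like a diagonal of signs, is applied without additions or multiplications. Let $E_F^{\mathrm{perm}}(\mathbf U,h)$ be the optimal squared Frobenius error when $\mathbf D$ in (2) may be any signed permutation matrix. For this larger class, the leading term of (13) is also the worst case.

**Result 4.** As $n\to\infty$, uniformly in $0\le h\le n-1$,

$$
\max_{\mathbf U\in O(n)}E_F^{\mathrm{perm}}(\mathbf U,h)=2(n-h)-\frac{2n}{\pi}\sin\frac{\pi h}{n}+o(n).
$$

*Proof.* Inequality (3) holds for $E_F^{\mathrm{perm}}$, with the maximum taken over signed permutations $\mathbf P$.

For the lower bound, repeat Step 1 with $2^nn!$ matrices in place of $2^n$. This gives a matrix $\mathbf U$ with $\|\mathbf x(\mathbf{PU})-\boldsymbol\gamma\|_2=O(\sqrt{\log n})$ for all $\mathbf P$. By (15),

$$
T_k(\mathbf{PU})\le\frac n\pi\sin\frac{\pi h}n+O(\sqrt{n\log n})
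$$

for all $\mathbf P$ and $k$.

For the upper bound, fix any orthonormal $\mathbf U$ and let $\mathbf P$ be uniformly random. We use a moment argument of the kind found in [17]. Fix $m\ge1$ and let $n\ge4m$. For a permutation $\sigma$ of $\{1,\dots,2m\}$ with two cycles of length $m$,

$$
\big[\operatorname{tr}\big((\mathbf{PU})^m\big)\big]^2=\sum_{\mathbf a,\mathbf c\in\{1,\dots,n\}^{2m}}\ \prod_{s=1}^{2m}P_{a_sc_s}U_{c_sa_{\sigma(s)}} .
$$

The expectation of $\prod_sP_{a_sc_s}$ vanishes unless $\mathbf a$ and $\mathbf c$ induce the same partition $\kappa$ of $\{1,\dots,2m\}$, with all blocks of even size. In that case it equals $(n-|\kappa|)!/n!=O(n^{-|\kappa|})$.

By Möbius inversion, the sum of $\prod_sU_{c_sa_{\sigma(s)}}$ over such pairs is a linear combination of simpler sums, with coefficients independent of $n$. In each of these, $\mathbf a$ and $\mathbf c$ are only required to be constant on the blocks of two coarsenings $\kappa'$ and $\kappa''$ of $\kappa$.

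Each such sum belongs to a bipartite multigraph. Its vertices are the blocks of $\kappa'$ and $\kappa''$, and it has one edge for each factor of $\mathbf U$. All degrees are positive and even, so the graph has no bridges and at most $|\kappa|$ components. Mingo and Speicher [18] proved that the sum for a bridgeless graph with $\nu$ components is at most $n^\nu$ in absolute value, when all edge matrices have 2-norm at most one. It follows that

$$
\mathbb E\big[\operatorname{tr}\big((\mathbf{PU})^m\big)\big]^2\le K_m,
$$

with $K_m$ independent of $n$ and $\mathbf U$.

Consequently, for each $M$, some $\mathbf P$ makes the squares of the first $M$ traces sum to at most $K_1+\dots+K_M$. Now take any sequence $\mathbf U_n\in O(n)$ and let $M$ grow slowly with $n$. We obtain matrices $\mathbf P_n$ with $\frac1n\operatorname{tr}\big((\mathbf P_n\mathbf U_n)^m\big)\to0$ for every $m\ge1$. The angles of $\mathbf P_n\mathbf U_n$ then become uniformly distributed on $[0,\pi]$, so $\max_j|x_j-\gamma_j|\to0$. The upper bound follows from (3) and (15). ∎

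## IV. Comparison of the results

Table I evaluates the bounds in the limit of large $n$. The entries are rounded values of the formulas, and no simulation is involved. The third column is the smallest of the applicable bounds (7)–(9). The last column is $2(1-\alpha)-\frac2\pi\sin\pi\alpha$, the common limit in (10), Result 3 and Result 4.

**Table I.** Squared Frobenius error divided by $n$, for $h/n\to\alpha$.

| $\alpha$ | Bound (1), random $\mathbf U$ | Result 2, every $\mathbf U$ | Optimum, random $\mathbf U$ |
|---|---|---|---|
| 0.05 | 1.900 | 1.805 | 1.800 |
| 0.10 | 1.800 | 1.638 | 1.603 |
| 0.25 | 1.500 | 1.250 | 1.050 |
| 0.50 | 1.000 | 0.500 | 0.363 |
| 0.75 | 0.500 | 0.146 | 0.050 |
| 0.90 | 0.200 | 0.0098 | 0.0033 |

For every $0<\alpha<1$, the guarantee for all matrices is stronger than the earlier guarantee on average. As $\alpha\to1$, bound (1) decays linearly in $1-\alpha$, while the last two columns decay cubically. The last column also limits what any algorithm can do. For $h<n/2$, where the $4nh$ operations of (2) are fewer than those of a dense product, the expected squared error on random matrices is at least $(1-2/\pi-o(1))n$.

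## V. Conclusions

We have analyzed approximations of orthonormal matrices in which a diagonal of signs and $h$ Householder reflectors are optimized together. In the 2-norm, the worst-case error is determined exactly and is attained by the cyclic shift. In the Frobenius norm, we obtained guarantees for every matrix, together with the expected optimal error for Haar matrices up to $o(\sqrt n)$.

Two questions remain open. With diagonal signs and $h$ proportional to $n$, we have determined the worst squared Frobenius error only within a factor of three, and we do not know whether the cyclic shift is extremal there too. Also, Result 3 concerns the optimal signs, and we do not give an efficient algorithm that attains its $\sqrt n$ term.
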